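\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}

\title{\bf Single-crossing on a tree:\\ Chamberlin--Courant winners without finding the tree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof that an optimal Chamberlin--Courant assignment, utilitarian or egalitarian, can be found in polynomial time if the profile is single-crossing on some tree and the misrepresentation function is polynomial-time computable. The proof uses one property of such a profile: the groups that oppose a fixed voter in pairwise comparisons are nested or disjoint. It needs no recognition algorithm and no description of optimal assignments. We also give short proofs that these profiles yield Condorcet domains, that every tree is minimal for one of them, and that they can be recognised in polynomial time.
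\end{abstract}

\section{Introduction}

When voters may hold arbitrary preferences, majorities can cycle and a best committee can be hard to compute. Both difficulties disappear on suitable restricted domains. One of these is given by the single-crossing property, which asks for a line-up of the voters along which each pairwise comparison changes at most once. For an odd number of voters the majority relation is then the order of the middle voter \cite{Roth}. Moreover, Skowron, Yu, Faliszewski and Elkind \cite{SYFE} showed that the committee rule of Chamberlin and Courant \cite{CC} becomes tractable.

Kung \cite{Kung} and Clearwater, Puppe and Slinko \cite{CPS14} replaced the line by a tree; see also Demange \cite{Dem}. The main algorithmic theorem of \cite{CPS14}, Theorem~7 there, says that the Chamberlin--Courant rule remains tractable on this larger domain. Constantinescu and Elkind \cite{CE} observed that the recursion proposed for it, which reappears in \cite{CPS15}, may visit exponentially many subtrees, and they supplied a correct proof. Theirs is the simplest earlier proof we know. It obtains the tree from a recognition algorithm and shows that suitable optimal assignments are connected and are monotone along paths from the root. It then restates the task as a tree partition problem, which it solves with three interlocking tables. Another route is the theorem of Constantinescu and Wattenhofer \cite{CW} on two-crossing profiles, since a depth-first listing of the tree is a two-crossing order. That proof also begins with a recognition algorithm and a structural lemma on assignments.

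Here we prove the theorem without these stages. Any group of two or more voters can be divided in two by counting pairwise comparisons. Given a committee, consider the member whom voter~1 likes best. Either the group has no use for this member, or the remaining members can be shared out between the two parts at no loss. This dichotomy gives one recurrence for one table. The complete proof, starting from the ballots, consists of Lemma~\ref{nested} and Section~\ref{secCC}.

Several ingredients are borrowed. Ordering the alternatives by one voter's ranking comes from \cite{SYFE}. Indexing subproblems by a first alternative and dividing the seats between two groups of voters are features of \cite{CE}, and the latter is standard in location problems on trees \cite{Tamir}. The correspondence between trees and families of nested or disjoint sets is classical \cite{Bun}. Our contribution is the argument on committees which makes the other stages unnecessary.

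We also reprove the results of \cite{CPS14} on Condorcet domains, on the existence of profiles for a given tree, and on recognition. None of these is used in the proof of the main theorem.

\section{Preliminaries}

A \emph{profile} $P$ gives each voter $v$ of $V=\{1,\ldots,n\}$ a strict linear order $\succ_v$ on a set $A$ of $m$ alternatives. It is \emph{reduced} if these orders are distinct. For distinct $a,b\in A$ put
\[
V_{ab}=\{v\in V\mid a\succ_v b\}.
\]
The \emph{strict majority relation} has $a\succ b$ when more than half of the voters prefer $a$ to $b$. A set of orders is a \emph{Condorcet domain} if this relation is transitive for every profile drawn from the set.

We write $a<b$ when voter~1 prefers $a$ to $b$. Thus $\min W$ is her favourite in a nonempty set $W\subseteq A$.

In a rooted tree, the \emph{branch} $B_v$ consists of the vertex $v$ and all its descendants. Any two branches are nested or disjoint.

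\section{Nested groups of voters related to trees}

\subsection{The single-crossing property seen from a root}

\begin{definition}[\cite{CPS14}]
A profile is \emph{single-crossing on a tree} $T$ with vertex set $V$ if, whenever $V_{ab}$ and $V_{ba}$ are both nonempty, they are the two components left by deleting an edge of $T$. This edge is the \emph{$ab$-cut}. The tree is \emph{minimal} for the profile if each of its edges is a cut.
\end{definition}

\begin{example}
Let voters $1,\ldots,5$ have the orders $abcde$, $bacde$, $cbade$, $dbace$, $eabcd$. The profile is single-crossing on the tree with edges $12$, $23$, $24$, $15$. The groups which oppose voter~$1$ on a pair of alternatives are $\{2,3,4\}$, $\{3\}$, $\{4\}$ and $\{5\}$.
\end{example}

\begin{lemma}\label{nested}
Let $P$ be single-crossing on $T$, and root $T$ at a voter $u$. Each set $V_{ba}$ with $a\succ_u b$ is empty or a branch. Hence any two such sets are nested or disjoint.
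\end{lemma}

\begin{proof}
If $V_{ba}$ is nonempty, it is the side of the $ab$-cut that misses the root.
\end{proof}

A reader interested only in the main theorem may now go to Section~\ref{secCC}. The next statement combines Theorems~1 and~2 of \cite{CPS14}; see also \cite{Dem}. We use the familiar weighted median of a tree, and the freedom to choose the root takes care of ties.

\begin{theorem}
Let $P$ be single-crossing on a tree. Then the orders of $P$ form a Condorcet domain. The strict majority relation of any profile of odd size drawn from these orders is itself an order of $P$.
\end{theorem}

\begin{proof}
Let $Q$ be drawn from the orders of $P$, with strict majority relation $\succ$. Place each voter of $Q$ at a vertex having her order, and call a set of vertices \emph{heavy} if it carries more than half of $Q$. Choose any root $u$. The heavy branches, of which $V$ is one, meet pairwise and so form a chain. Let $B_z$ be the smallest. A branch contains $z$ exactly when it contains $B_z$, that is, exactly when it is heavy. By Lemma~\ref{nested},
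\begin{equation}\label{median}
\text{if } a\succ_u b, \text{ then}\quad b\succ_z a \iff b\succ a .
\end{equation}
So $\succ_z$ is the majority relation of $Q$ with ties broken by $u$. This proves the second assertion. Now let $a\succ b\succ c$. If nobody in $P$ prefers $c$ to $a$, then $a\succ c$. Otherwise choose the root so that $c\succ_u a$. Since $a\succ_z b\succ_z c$, applying (\ref{median}) to $c$ and $a$ gives $a\succ c$.
\end{proof}

\subsection{Every tree carries a profile}

The following is Theorem~3 of \cite{CPS14}, where each half is proved by induction. For the first half we write the profile down. For the second we use Dey's argument \cite[Lemma~4]{Dey}.

\begin{theorem}
Every tree with $n\ge 2$ vertices is minimal for some reduced profile on $n$ alternatives that is single-crossing on it. The star with $n$ vertices is minimal for no single-crossing profile on fewer alternatives.
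\end{theorem}

\begin{proof}
Root the tree, number its vertices $1,\ldots,n$ so that parents precede children, and take $A=V$. Voter $v$ first lists the vertices of the path from $v$ to the root, in that order, and then lists the others in increasing order. For $a<b$ she prefers $b$ to $a$ exactly when $b$ lies on her path. Hence $V_{ba}=B_b$, and the $ab$-cut joins $b$ to its parent. Taking $a=1$ shows that every edge is a cut. The orders are distinct because $v$ ranks $v$ first.

Suppose the star is minimal for a profile. Each leaf disagrees with the centre, so she reverses one of the $m-1$ pairs that are consecutive in the centre's order. A pair has at most one cut, so different leaves reverse different pairs. Thus $n-1\le m-1$.
\end{proof}

\section{Algorithmic consequences}

\subsection{The Chamberlin--Courant rule}\label{secCC}

\begin{definition}
A \emph{misrepresentation function} is a map $r\colon V\times A\to\mathbb{Q}_{\ge0}$ such that $a\succ_v b$ implies $r(v,a)\le r(v,b)$. A \emph{$k$-assignment} is a map $w\colon V\to A$ with at most $k$ values. It is \emph{optimal} if it minimises $\bigoplus_{v\in V}r(v,w(v))$ among all $k$-assignments. Here $\oplus$ is the sum in the \emph{utilitarian} version of the rule and the maximum in the \emph{egalitarian} version.
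\end{definition}

\begin{theorem}[Main theorem]\label{main}
Let $r$ be a polynomial-time computable misrepresentation function. In either version of the rule, given a positive integer $k$ and a profile that is single-crossing on some tree, an optimal $k$-assignment can be found in polynomial time. The tree need not be given. Once the values of $r$ are known, $O(m^2n^2)$ arithmetic operations and comparisons suffice.
\end{theorem}

A \emph{committee} is a nonempty set $W\subseteq A$. Its \emph{cost} to a nonempty set $S$ of voters is
\[
\Phi(S,W)=\bigoplus_{v\in S}\ \min_{c\in W}r(v,c).
\]
Each minimum is attained at the voter's favourite in $W$, and enlarging $W$ never raises the cost. It is enough to minimise $\Phi(V,W)$ subject to $|W|\le k$ and then give each voter her favourite in $W$.

We first explain how to divide the voters. Call a set a \emph{bloc} if it is a single voter or has the form $V_{ba}$ with $a<b$. By Lemma~\ref{nested} with $u=1$, any two blocs are nested or disjoint. We make no further use of the tree.

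\begin{lemma}\label{split}
Let $S\subseteq V$ with $|S|\ge2$. Let $X$ be a largest proper subset of $S$ of the form $S\cap B$, where $B$ is a bloc, and let $Y=S\setminus X$. Then $X$ and $Y$ are nonempty, and for all $a<b$ the set $S\cap V_{ba}$ equals $S$, lies in $X$, or lies in $Y$.
\end{lemma}

\begin{proof}
Single voters are blocs, so $X$ exists and is nonempty; $Y$ is nonempty as $X\ne S$. The sets $S\cap V_{ba}$ and $X$ are nested or disjoint. By the choice of $X$, the former can strictly contain the latter only if it equals $S$.
\end{proof}

We call $(X,Y)$ the \emph{split} of $S$, making an arbitrary choice if there are several. For $a\in A$ and $t\ge0$, an \emph{$(a,t)$-committee} consists of $a$ and at most $t$ alternatives greater than $a$. Let $F(S,a,t)$ be the least cost to $S$ of an $(a,t)$-committee. Directly from the definition,
\begin{equation}\label{base}
F(S,a,0)=\Phi(S,\{a\}),\qquad F(\{v\},a,t)=\min_{b\ge a}r(v,b)\quad (t\ge1).
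\end{equation}

\begin{lemma}\label{recur}
Let $(X,Y)$ be the split of $S$ and let $t\ge1$. With an empty minimum read as $\infty$,
\begin{equation}\label{rec}
F(S,a,t)=\min\Bigl\{\min_{b>a}F(S,b,t-1),\ \min_{0\le s\le t}\bigl(F(X,a,s)\oplus F(Y,a,t-s)\bigr)\Bigr\}.
\end{equation}
\end{lemma}

\begin{proof}
Adding $a$ to a $(b,t-1)$-committee with $b>a$ gives an $(a,t)$-committee. So does taking the union of an $(a,s)$-committee and an $(a,t-s)$-committee. Neither operation harms any voter, so the left side is at most the right side.

For the reverse inequality, let $W$ be an $(a,t)$-committee of least cost to $S$.

Suppose that some member of $W$ is preferred to $a$ by all of $S$. Then deleting $a$ leaves the cost unchanged and produces a $(b,t-1)$-committee, where $b=\min(W\setminus\{a\})>a$. Hence $\Phi(S,W)\ge F(S,b,t-1)$.

Otherwise, by Lemma~\ref{split}, for each $b\in W\setminus\{a\}$ the set $S\cap V_{ba}$ lies in $X$ or in $Y$. Put $b$ into $W_X$ if this set lies in $X$, and into $W_Y$ if it does not. Put $a$ into both. A voter in $X$ prefers $a$ to every member of $W\setminus W_X$, so her favourite in $W$ belongs to $W_X$. The same holds for $Y$ and $W_Y$. With $s=|W_X|-1$, the set $W_X$ is an $(a,s)$-committee and $W_Y$ is an $(a,t-s)$-committee. Therefore
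\[
\Phi(S,W)=\Phi(X,W_X)\oplus\Phi(Y,W_Y)\ge F(X,a,s)\oplus F(Y,a,t-s).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
No assignment has more than $\min(m,n)$ values, so assume $k\le\min(m,n)$. Split $V$, split its two parts, and continue down to single voters. This takes $n-1$ splits and produces $2n-1$ sets, including $V$. Each split is found in $O(m^2n)$ steps by computing the numbers $|S\cap V_{ba}|$.

For these sets, in order of increasing size, and for $t=0,\ldots,k-1$ in turn, compute all $F(S,a,t)$ from (\ref{base}) and (\ref{rec}). The $O(mn)$ entries with $t=0$ take $O(n)$ operations each, and the other $O(mnk)$ entries take $O(m)$ each. The total is $O(m^2n^2)$. Every entry is a sum or maximum of at most $n$ values of $r$, so its bit length is polynomial.

The optimal cost is $\min_{a\in A}F(V,a,k-1)$. Retracing the minimising choices, with the two operations that open the proof of Lemma~\ref{recur}, yields a committee that attains it.
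\end{proof}

\subsection{Two refinements}

Blocs remain nested or disjoint when voters are deleted, provided that the tree is rooted at a surviving voter. The algorithm therefore applies unchanged to all subprofiles of profiles single-crossing on trees. These are the weakly single-crossing profiles of \cite{Dey}, and the missing voters need not be reconstructed.

The recurrence also attains the running time proved in \cite{CE} for the case where the tree is supplied. The counting argument below is folklore for dynamic programs on trees.

\begin{proposition}
If the tree and the values of $r$ are given in Theorem~\ref{main}, then $O(mnk)$ operations suffice.
\end{proposition}

\begin{proof}
Root the tree at voter~1. Split a branch $B_v\ne\{v\}$ into $\{v\}$ and the rest. Split a union of two or more sibling branches into one of them and the rest. By Lemma~\ref{nested} these splits satisfy the conclusion of Lemma~\ref{split}, which is all that Lemma~\ref{recur} uses.

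Running minima over $b$, together with $F(S,a,0)=F(X,a,0)\oplus F(Y,a,0)$, give (\ref{base}) and the first term of (\ref{rec}) in constant time per entry. Now put $x=\min(|X|,k)$ and $y=\min(|Y|,k)$. The value $F(S,a,t)$ is nonincreasing in $t$. It is constant for $t\ge|S|$, since only $a$ and the voters' favourites are needed. So the second term of (\ref{rec}) is the least $F(X,a,i)\oplus F(Y,a,j)$ with $i\le x$, $j\le y$ and $i+j\le t$. For fixed $a$, this is found for all $t<k$ in $O(xy+k)$ operations.

List the voters so that, in every split, $X$ and $Y$ are adjacent intervals with $X$ first. The product $xy$ counts the pairs formed by one of the last $x$ voters of $X$ and one of the first $y$ voters of $Y$. Such voters are fewer than $2k$ places apart, and each pair is separated by only one split. Hence the products $xy$ sum to at most $2nk$.
\end{proof}

\subsection{Recognition}

If the tree is wanted for its own sake, it is easy to find. It is well known that a tree with positive edge lengths is the minimum spanning tree of its own distance matrix, and the same idea works here. Let $d(x,y)$ be the number of pairs of alternatives on which voters $x$ and $y$ disagree.

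\begin{theorem}
If $P$ is single-crossing on some tree, then it is single-crossing on every minimum spanning tree of the complete graph on $V$ with weights $d$. Hence in time $O(m^2n^2)$ one can decide whether a profile is single-crossing on a tree and, if so, find such a tree. For a reduced profile this tree is minimal.
\end{theorem}

\begin{proof}
Let $P$ be single-crossing on $T$ and let $M$ be a minimum spanning tree. It suffices to show that $V_{ab}$ is connected in $M$ whenever $V_{ab}$ and $V_{ba}$ are both nonempty, because exactly one edge of a tree joins two complementary connected sets. Let $z$ be the end in $V_{ab}$ of the $ab$-cut of $T$.

If $V_{ab}$ is disconnected in $M$, then some path in $M$ ending at $z$ steps from a vertex $x\in V_{ab}$ to a vertex $y\in V_{ba}$. In $T$, the vertex $z$ lies on the path from $x$ to $y$. So $z$ agrees with $x$ on every pair on which $y$ does, and on $\{a,b\}$ as well. Thus $d(x,z)<d(x,y)$. Deleting $xy$ from $M$ separates $x$ from $z$, so replacing it by $xz$ gives a lighter spanning tree, a contradiction.

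The weights and $M$ are computed in time $O(m^2n^2)$. It remains to test, in time $O(m^2n)$, that each pair of alternatives is reversed across at most one edge of $M$. In a reduced profile the ends of every edge disagree on some pair, so every edge is a cut.
\end{proof}

The algorithm of \cite{CPS14} for this task takes time $O(m^2n^3)$.

\section{Conclusion}

For profiles single-crossing on a tree, the tractability of the Chamberlin--Courant rule follows from the fact that the groups opposing one voter are nested or disjoint. These groups can be read off the ballots, and they allow any committee to be either shortened or divided at no loss. The argument treats the utilitarian and egalitarian versions together and needs no separate treatment of repeated orders or of ties in misrepresentation. It does not cover general median graphs, where the groups may overlap without being nested, as they can already on a cycle of length four.

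\begin{thebibliography}{99}

\bibitem{Bun} P. Buneman. The recovery of trees from measures of dissimilarity. In \emph{Mathematics in the Archaeological and Historical Sciences}, 387--395. Edinburgh University Press, 1971.

\bibitem{CC} J. R. Chamberlin and P. N. Courant. Representative deliberations and representative decisions: proportional representation and the Borda rule. \emph{American Political Science Review} 77 (1983), 718--733.

\bibitem{CPS14} A. Clearwater, C. Puppe and A. Slinko. The single-crossing property on a tree. arXiv:1410.2272, 2014.

\bibitem{CPS15} A. Clearwater, C. Puppe and A. Slinko. Generalizing the single-crossing property on lines and trees to intermediate preferences on median graphs. In \emph{Proceedings of IJCAI 2015}. arXiv:1505.06982.

\bibitem{CE} A. Constantinescu and E. Elkind. Proportional representation under single-crossing preferences revisited. In \emph{Proceedings of AAAI 2021}. arXiv:2010.08637.

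\bibitem{CW} A. Constantinescu and R. Wattenhofer. Voting in two-crossing elections. arXiv:2205.00474, 2022.

\bibitem{Dem} G. Demange. Majority relation and median representative ordering. \emph{SERIEs} 3 (2012), 95--109.

\bibitem{Dey} P. Dey. Recognizing and eliciting weakly single crossing profiles on trees. arXiv:1611.04175, 2016.

\bibitem{Kung} F.-C. Kung. Sorting out single-crossing preferences on networks. \emph{Social Choice and Welfare} 44 (2015), 663--672.

\bibitem{Roth} P. Rothstein. Representative voter theorems. \emph{Public Choice} 72 (1991), 193--212.

\bibitem{SYFE} P. Skowron, L. Yu, P. Faliszewski and E. Elkind. The complexity of fully proportional representation for single-crossing electorates. \emph{Theoretical Computer Science} 569 (2015), 43--57.

\bibitem{Tamir} A. Tamir. An $O(pn^2)$ algorithm for the $p$-median and related problems on tree graphs. \emph{Operations Research Letters} 19 (1996), 59--64.

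\end{thebibliography}

\end{document}
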